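# Limits of Linear Data Processing in the Sum-of-Norms Approach to Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of $n$ parameters from $N$ linear measurements, of which a fraction $\rho$ are corrupted arbitrarily and the rest are noise-free. The estimator minimizes a sum of $M$ Euclidean norms of linear images of the residual, and the linear maps may depend on the regressors in any way. We show that such an estimator can correct as many errors as $\ell_0$ minimization. For fixed $\rho\in(0,1/2)$, $N/n\to\infty$ and $\ln N=o(n)$, the least favorable regressors in general position need $M=(1-\rho)^{-n(1+o(1))}$ terms, and this number suffices. The main result concerns Gaussian regressors, for which plain $\ell_1$ minimization is known to tolerate every fraction below $\rho^\star\approx0.239$. If moreover $\ln N=o(n^{1/3})$, then with high probability any fixed $\rho\in(\rho^\star,1/2)$ requires $M\ge\big(\frac{1-\rho^\star}{1-\rho}\big)^{n(1-o(1))}$. In this regime, no sum-of-norms estimator of subexponential size improves the $\ell_1$ threshold.

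## 1 Introduction

### 1.1 Problem and motivations

Let the measurements be
$$y_t=x_t^\top\theta^o+f_t,\qquad t=1,\dots,N,\tag{1}$$
where $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ is known and at most $s$ of the errors $f_t$ are nonzero. The positions and values of these errors are arbitrary and may depend on $X$. The goal is to find $\theta^o$ exactly.

Let $\nu_n(X)$ be the least $m$ such that any $m$ columns of $X$ have rank $n$. Minimizing $\|y-X^\top\theta\|_0$ succeeds when $s\le(N-\nu_n(X))/2$ [1], and beyond this number the data need not determine $\theta^o$. Bako and Ohlsson [2] characterize when the convex cost $\|y-X^\top\theta\|_1$ succeeds and derive computable bounds on the admissible $s$. In their Section 3.1 they ask how the data could be processed when their conditions fail.

We examine how much *linear* processing can achieve. Consider the estimators
$$\operatorname*{minimize}_{\theta\in\mathbb R^n}\ \psi(y-X^\top\theta),\qquad \psi(r)=\sum_{j=1}^M\|W_jr\|_2.\tag{2}$$
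The matrices $W_j$ can have any number of rows. They may be designed from $X$ with unlimited computation, but they do not depend on $y$. Several familiar procedures have this form.

**Weighting.** The cost $\|Wr\|_1$ with diagonal $W$ covers the normalization used in [2, Section 5.4] and the downweighting of leverage points [6].

**Prefiltering.** When (1) is a dynamic model, filtering the data before estimation amounts to choosing a Toeplitz matrix $W$. Filter banks give tall matrices $W$.

**Groups and differences.** Sums of norms over blocks of residuals, as in [2, Section 4], are included, and the blocks may overlap. So is the Wilcoxon cost $\sum_{t<t'}|r_t-r_{t'}|$ [8].

**Connection to earlier work.** Let $\gamma$ be a standard normal variable and put
$$\rho^\star=\mathbb P\big(|\gamma|>\sqrt{2\ln2}\big)\approx0.239 .$$
For Gaussian regressors and large $N/n$, Dwork, McSherry and Talwar [4] proved that $\ell_1$ minimization corrects every fraction of errors below $\rho^\star$ and none above it; see also [9, Theorems 1.2 and 6.1]. This converse concerns one cost function. Traonmilin, Gribonval and Vaiter [16] compare general convex regularizers, using criteria that do not depend on the measurement matrix.

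The closest lower bounds we know are those of Kelner, Koehler, Meka and Rohatgi [10, 11] for the preconditioned Lasso in sparse regression. Their preconditioner may depend on the covariance but not on the sampled regressors, and their hard covariances are ill-conditioned. Our Theorem 7 borrows two of their ideas: perturbing a sparse matrix, and separating sparse rows from dense rows. Theorem 11 needs a different argument, because its regressors are well-conditioned and the estimator is designed after seeing them.

**Contributions of this paper.** Let $M(X,s)$ be the least number of terms with which (2) corrects every pattern of $s$ errors. The asymptotic statements below are for fixed $\rho\in(0,1/2)$, $n\to\infty$ and $N/n\to\infty$.

- For every $X$ of rank $n$, some cost $\|Wr\|_1$ attains the $\ell_0$ bound (Theorem 6).
- If $\ln N=o(n)$, the supremum of $\frac1n\ln M(X,\rho N)$ over regressors in general position tends to $\ln\frac1{1-\rho}$ (Corollary 8). This is also the exponent of the number of trials in random sample consensus (RANSAC) [5].
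- If $X$ is Gaussian, $\ln N=o(n^{1/3})$ and $\rho>\rho^\star$, then with high probability (Corollary 12)
$$\ln\frac{1-\rho^\star}{1-\rho}-o(1)\le\frac1n\ln M(X,\rho N)\le\ln\frac1{1-\rho}+o(1).$$
Thus the required size passes from at most $N$ to exponential in $n$ at $\rho^\star$.

The lower bounds use no complexity assumption. They apply to the class (2), not to all algorithms.

**Outline of this paper.** Section 2 derives a necessary condition for recovery. Section 3 treats arbitrary and least favorable regressors. Section 4 treats generic regressors, including data from a dynamic system, and Section 5 concludes.

### 1.2 Notations

We write $\mathbb I=\{1,\dots,N\}$ and $\mathcal V=\operatorname{im}(X^\top)$. We assume $\operatorname{rank}X=n$; otherwise $\theta^o$ is not identifiable and $M(X,s)=\infty$. The regressors are in *general position* if $\nu_n(X)=n$.

*Submatrices and subvectors.* For $J\subset\mathbb I$, $X_J$ and $f_J$ collect the columns and entries indexed by $J$. A vector is $s$-sparse if $\|f\|_0\le s$, where $s$ need not be an integer. Canonical basis vectors are written $e_i$.

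*Norms.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm.

Scalar functions act entrywise on vectors, and $\operatorname{sign}(0)=0$.

## 2 Sum-of-norms estimation from processed data

### 2.1 Size of an estimator

**Definition 1 (Error correction and size).** A function $\psi$ *corrects $s$ errors* if
$$\psi(f+v)>\psi(f)\quad\text{for all $s$-sparse }f\text{ and all }v\in\mathcal V\setminus\{0\}.\tag{3}$$
It *weakly corrects* them if (3) holds with $\ge$. The number $M(X,s)$ is the least $M$ for which a function of the form (2) corrects $s$ errors. The number $M_1(X,s)$ is the least number of rows of a matrix $W$ for which $\|Wr\|_1$ does so.

Condition (3) says that $\theta^o$ is always the unique minimizer. Clearly $M(X,s)\le M_1(X,s)$. Both numbers are unchanged when $X$ is replaced by $TXD$, with $T$ nonsingular and $D$ nonsingular and diagonal: it suffices to replace $\psi(r)$ by $\psi(D^{-1}r)$.

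**Remark 2.** The iterative scheme of [2, Section 3.1] lies outside (2). It starts from equal weights and then takes weights proportional to $1/(|r_t|+\delta)$, where $r$ is the previous residual. For fixed $\delta>0$, however, it fails in the worst case whenever the $\ell_1$ norm does not weakly correct $s$ errors.

Indeed, take an $s$-sparse $f$ and $v\in\mathcal V$ with $\|f+v\|_1<\|f\|_1$. Scale both down until $\kappa=1+2\|f\|_1/\delta$ satisfies $\kappa\le2$ and $\kappa\|f+v\|_1<\|f\|_1$. If the ratios of the current weights are at most $\kappa$, then $\theta^o$ is not a minimizer. The new residual has $\|r\|_1\le2\|f\|_1$, so the next weights again have ratios at most $\kappa$.

### 2.2 A necessary condition for recovery

We discard zero matrices from (2). The *support* of a term is the set of indices of the nonzero columns of $W_j$, and its *width* is the cardinality of that set. For $E\subset\mathbb I$, let $\psi_E$ be the sum of the terms whose supports avoid $E$. The first lemma shows that large errors on $E$ neutralize all the other terms.

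**Lemma 3 (Erasure).** *Suppose that $\psi$ has the form (2) and corrects $s$ errors. Let $|E|\le s-1$. Then*

1. *$\psi_E$ weakly corrects $s-|E|$ errors;*
2. *$\psi_E(v)>0$ for every nonzero $v\in\mathcal V$. In particular, $\psi_E$ has at least one term.*

**Proof.** Put $h=\psi-\psi_E$. A real vector space is not a finite union of proper subspaces. Hence there is $f^0$ supported in $E$ with $W_jf^0\ne0$ for every term of $h$. The function $h$ is smooth near $f^0$, and $\psi_E(f^0+r)=\psi_E(r)$ for all $r$.

*Proof of 1.* Let $\|f\|_0\le s-|E|$ and $v\in\mathcal V$. Since $f^0+\lambda f$ is $s$-sparse,
$$\begin{aligned}0&\le\psi(f^0+\lambda f+\lambda v)-\psi(f^0+\lambda f)\\&=|\lambda|\big(\psi_E(f+v)-\psi_E(f)\big)+\lambda\nabla h(f^0)^\top v+o(\lambda).\end{aligned}$$
Choose the sign of $\lambda$ so that the gradient term is nonpositive, divide by $|\lambda|$, and let $\lambda\to0$.

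*Proof of 2.* Suppose that $\psi_E(v)=0$. Then $\psi_E$ is invariant under translations along $v$. For each $t$ and small $\lambda$, the vector $f^0+\lambda e_t$ is $s$-sparse, so (3) gives $\nabla h(f^0+\lambda e_t)^\top v=0$. Differentiating in $\lambda$, for every $t$, yields $\nabla^2h(f^0)v=0$. Therefore
$$0=v^\top\nabla^2h(f^0)v=\sum_j\frac{\|P_jW_jv\|^2}{\|W_jf^0\|},$$
where the sum runs over the terms of $h$ and $P_j$ is the orthogonal projector onto $(W_jf^0)^\perp$. Each $W_jv$ is thus a multiple of $W_jf^0$. It follows that $\lambda\mapsto\psi(f^0+\lambda v)$ is affine near $0$, which contradicts the strict inequality in (3). ∎

**Lemma 4 (Removing wide terms).** *Let $0\le k<N$ be an integer. If $M<(1-k/N)^{-q}$, there is a set $E$ with $|E|=k$ such that every term of $\psi_E$ has width at most $q$.*

**Proof.** A uniformly random $k$-set avoids a given set of more than $q$ indices with probability at most $(1-k/N)^q$. Apply the union bound. ∎

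## 3 Recovery for arbitrary regressors

### 3.1 Attaining the $\ell_0$ bound

The construction places the consistency tests of RANSAC inside one convex cost. It rests on the identity
$$|u+z|+|u-z|=2\max(|u|,|z|).\tag{4}$$
We take $u$ to be a coordinate of the difference between a local estimate and $\theta$. We take $z$ to be a large multiple of a consistency check that does not involve $\theta$. A clearly violated check then makes the term locally constant.

For $J\subset\mathbb I$ with $\operatorname{rank}X_J=n$, put $L_Jr=(X_JX_J^\top)^{-1}X_Jr_J$. Let $A_Jr\in\mathbb R^N$ be $r_J-X_J^\top L_Jr$, extended by zeros. Then $L_JX^\top=I_n$ and $A_JX^\top=0$.

**Lemma 5 (From tests to an $\ell_1$ cost).** *Let $J$ be a random set that always satisfies $\operatorname{rank}X_J=n$. Suppose that there are $p,\delta>0$ such that, for every $s$-sparse $f$,*
$$\mathbb P(f_J=0)\ge p,\qquad \mathbb P\big(f_J\ne0,\ \|A_Jf\|\le\delta\|L_Jf\|\big)\le p/8.\tag{5}$$
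*Then $M_1(X,s)\le CN^3p^{-1}\ln(2/p)$, where $C$ is an absolute constant.*

**Proof.** *Random tests.* Fix a finite set of at least $8N/p$ vectors of $\mathbb R^N$, any $N$ of which are linearly independent. There is $c>0$ such that, for each $z\ne0$, fewer than $N$ of these vectors $a$ satisfy $|a^\top z|<c\|z\|$. Draw $a$ uniformly from the set, independently of $J$, and put $K=1/(c\delta)$.

Call the test $(J,a)$ *clean* for $f$ if $f_J=0$. Call it *deceived* if $f_J\ne0$ and
$$Q_f(J,a):=\|L_Jf\|^2-K^2(a^\top A_Jf)^2\ge0.$$
For a deceived test, either the second event in (5) occurs or $|a^\top A_Jf|<c\|A_Jf\|$. A test is therefore deceived with probability at most $p/4$.

*A fixed list of tests.* As $f$ varies, there are at most $2^N$ different sets of clean tests. The functions $Q_f$ lie in a vector space of dimension at most $N^2$, so the sets $\{Q_f\ge0\}$ have VC dimension at most $N^2$ [3]. By Sauer's lemma, the clean sets and the deceived sets together form a family of VC dimension $O(N^2)$.

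We use the relative approximation theorem [7, 13]. Given a family of VC dimension $d\ge1$ in a finite probability space, it provides a list of $m=O(dp^{-1}\ln(2/p))$ points, repetitions allowed, such that a member of probability $P$ contains a fraction of the list within $\frac14\max(P,p)$ of $P$. We obtain one list in which, for every $s$-sparse $f$, at least $3pm/4$ tests are clean and at most $pm/2$ are deceived.

*The cost.* For each listed test and each $i\le n$, give $W$ the two rows $e_i^\top L_J\pm Ka^\top A_J$. By (4),
$$\|W(f+X^\top\eta)\|_1=2\sum_{(J,a)}\sum_{i=1}^n\max\big(|(L_Jf)_i+\eta_i|,\ K|a^\top A_Jf|\big).$$
Compare a small $\eta$ with $\eta=0$. A clean test adds $2\|\eta\|_1$, a deceived test subtracts at most $2\|\eta\|_1$, and every other test is constant. Thus $\eta=0$ is a strict local minimizer, and by convexity it is the unique global one. The matrix $W$ has $2nm$ rows. ∎

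**Theorem 6 (Sufficient size for exact recovery).**

1. *For every $X$ of rank $n$ and every integer $0\le s\le(N-\nu_n(X))/2$, some cost $\|Wr\|_1$ corrects $s$ errors.*
2. *Given $\rho\in(0,1/2)$ and $\epsilon\in(0,1)$, there is $C_1$ such that, if $n\ge C_1$, $N\ge C_1n$ and $X$ is in general position, then*
$$M_1(X,\rho N)\le N^3(1-\rho)^{-(1+\epsilon)n}.$$

**Proof.** *Proof of 1.* Let $J$ be uniform among the sets of size $N-s$, and put $p=1/\binom Ns$. If $f$ is $s$-sparse and $A_Jf=0$, then $f_J=X_J^\top L_Jf$ vanishes at $N-2s\ge\nu_n(X)$ indices or more, so $f_J=0$. By compactness and homogeneity, the second event in (5) is empty for some $\delta>0$ independent of $f$. Lemma 5 applies.

*Proof of 2.* Put
$$\ell=\lceil\epsilon n/2\rceil,\qquad k=n+\ell,\qquad p=(1-\rho-2n/N)^k,\qquad\beta=8^{-2/\epsilon}.$$
Let $J$ be a uniform $k$-set. For large $C_1$, the first inequality in (5) holds, $p\ge4^{-n}$ and $N\ge5n/\beta^2$.

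*Agreement sets.* By general position, there is $\sigma>0$ such that $\max_{t\in S}|x_t^\top\eta|\ge\sigma\|\eta\|$ whenever $|S|=n$. Put $\Lambda=2+3\max_t\|x_t\|/\sigma$. Fix a $\rho N$-sparse $f$, and for $\eta\neq0$ define
$$G_u(\eta)=\{t:\ |f_t-x_t^\top\eta|\le u\|\eta\|\}.$$
For $0<u\le\sigma/3$, these sets have two properties.

- (G1) $G_u(\eta)$ contains fewer than $n$ indices with $f_t=0$. Hence $|G_u(\eta)|\le\rho N+n$.
- (G2) If $|G_u(\eta)\cap G_u(\eta')|\ge n$, then $G_u(\eta')\subset G_{\Lambda u}(\eta)$.

The first follows from the definition of $\sigma$. For the second, the common indices give $\sigma\|\eta-\eta'\|\le u(\|\eta\|+\|\eta'\|)$. This implies $\|\eta'\|\le2\|\eta\|$ and $\|\eta-\eta'\|\le3u\|\eta\|/\sigma$, and the triangle inequality gives the inclusion.

Take $\delta=\sigma/(3\Lambda^2)$, and call $\eta$ *popular* if $|G_{\Lambda\delta}(\eta)|\ge\beta N$. Choose a maximal family of popular vectors $\eta_1,\dots,\eta_L$ whose sets $G_{\Lambda\delta}(\eta_i)$ pairwise share fewer than $n$ indices. We have $L\le3/\beta$, because $\lceil2/\beta\rceil$ such sets would cover at least $2N-9n/(2\beta^2)>N$ indices.

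*The second inequality in (5).* Draw $J$ as an $n$-set $J_0$ followed by $\ell$ further indices. Suppose that $f_J\ne0$ and $\|A_Jf\|\le\delta\|L_Jf\|$. Then $L_Jf\ne0$ and $J\subset G_\delta(L_Jf)$. By (G1), $\eta_0=L_{J_0}f$ is nonzero. It fits $f$ exactly on $J_0$, so (G2) gives $J\subset G_{\Lambda\delta}(\eta_0)$.

If $\eta_0$ is not popular, this inclusion has probability at most $\beta^\ell$ given $J_0$. If $\eta_0$ is popular, maximality and (G2) give $J\subset G_{\Lambda^2\delta}(\eta_i)$ for some $i$. By (G1), the second probability in (5) is therefore at most
$$8^{-n}+\frac3\beta\,(\rho+n/N)^k.$$
Since $\rho<1-\rho$, this is at most $p/8$ for large $C_1$. Enlarging $C_1$ also ensures $Cp^{-1}\ln(2/p)\le(1-\rho)^{-(1+\epsilon)n}$, and Lemma 5 completes the proof. ∎

The gain $K$ can be very large. The construction shows what exact recovery is possible, and we make no claim about its accuracy under dense noise.

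### 3.2 Worst-case necessary size

**Theorem 7 (Least favorable regressors).** *Let $1\le q<n\le N$ be integers and put $d=\lceil8N\ln N/(n-q)\rceil$. There is a nonempty open set of matrices $X$ in general position such that*
$$M(X,s)\ge\Big(1-\frac{s-d}N\Big)^{-q}\qquad\text{for all integers } d\le s\le N.$$

**Proof.** We may assume $d\le N$, which implies $N\ge3$.

*A sparse matrix.* Mark the positions of an $n\times N$ array independently with probability $p=4\ln N/(n-q)$. By the Chernoff bound, the probability that some row has more than $d\ge2pN$ marks is at most $ne^{-pN/3}\le N^{-1/3}$. For $1\le j\le q$, the probability that some $j$ columns have all their marks in $j-1$ rows is at most
$$N^jn^je^{-pj(n-q)}\le N^{-2j}.$$
These probabilities sum to less than one. By Hall's theorem, there is thus a pattern with at most $d$ marks per row in which any $q$ columns can be matched to distinct rows.

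Put generic values on the marks and zeros elsewhere. The resulting matrix $\bar X$ has $d$-sparse rows, and any $q$ of its columns are independent. Hence $\|\bar Xw\|\ge\sigma\|w\|$ for some $\sigma>0$ and all $q$-sparse $w$.

*The contradiction.* Let $X$ be in general position with $\|X-\bar X\|<\sigma/n$. Such matrices form a nonempty open set. Suppose that a cost smaller than the stated bound corrects $s$ errors. Lemmas 3 and 4, with $|E|=s-d$, give a nonzero cost $\psi_E=\sum_j\|W_j\cdot\|$ that weakly corrects $d$ errors and has widths at most $q$.

Apply weak correction with $f=\bar X^\top e_i$ and $v=-X^\top e_i$, and sum over $i$:
$$\begin{aligned}\sigma\sum_j\|W_j\|_F&\le\sum_j\|W_j\bar X^\top\|_F\le\sum_{i=1}^n\psi_E(\bar X^\top e_i)\\&\le\sum_{i=1}^n\psi_E\big((\bar X-X)^\top e_i\big)\le n\|X-\bar X\|\sum_j\|W_j\|_F.\end{aligned}$$
This contradicts the choice of $X$. ∎

**Corollary 8 (Exact worst-case exponent).** *Fix $\rho\in(0,1/2)$. If $n\to\infty$, $N/n\to\infty$ and $\ln N=o(n)$, then*
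$$\sup_{X:\ \nu_n(X)=n}\frac1n\ln M(X,\rho N)\longrightarrow\ln\frac1{1-\rho},$$
*and the same holds for $M_1$.*

**Proof.** Combine Theorem 6 with Theorem 7 for $q=\lfloor(1-\epsilon)n\rfloor$ and $s=\lfloor\rho N\rfloor$. Here $d/N\to0$, and $\epsilon$ is arbitrary. ∎

With $q=\lfloor n/2\rfloor$, Theorem 7 also gives regressors on which every cost of size polynomial in $N$ corrects only $O(N\ln N/n)$ errors. On the same data, $\ell_0$ minimization corrects $\lfloor(N-n)/2\rfloor$ errors.

## 4 Recovery for generic regressors

The regressors of Theorem 7 are nearly degenerate. We now show that exponential size is also needed for Gaussian regressors once $\rho>\rho^\star$.

There are three ranges of width. Lemma 4 removes terms of width close to $n$ or larger. Lemma 9 shows that terms of width $O(\ln N)$ cannot improve on $\rho^\star$. Lemma 10 shows that, after a few more erasures, the widths in between carry negligible weight.

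### 4.1 Narrow terms

As in [4], the error will copy the large entries of a vector in $\mathcal V$. For $0<\tau<\sqrt{2\ln2}$, put
$$b(u)=u\,\mathbf 1_{\{|u|>\tau\}},\qquad a(u)=u-b(u),\qquad p=\mathbb P(|\gamma|>\tau).$$

**Lemma 9 (Large entries dominate in every direction).** *There are $c_0>0$ and $\delta\in(0,1/2]$, depending only on $\tau$, with the following property. Let $v$ be a centered Gaussian vector, of any dimension, whose covariance $\Sigma$ has unit diagonal and satisfies $\|\Sigma-I\|\le\delta$. Then, for every unit vector $w$,*
$$\mathbb E|w^\top b(v)|\ge\mathbb E|w^\top a(v)|+c_0.$$

**Proof.** *Independent entries.* Put $m=\mathbb E|b(\gamma)|=\sqrt{2/\pi}\,e^{-\tau^2/2}$ and $H=m/p$. The choice of $\tau$ gives $m>\mathbb E|a(\gamma)|$, and clearly $H>\tau$. Choose $\kappa>1$ with $\kappa\tau\le H$ and $\kappa\,\mathbb E|a(\gamma)|\le m$.

For a convex function $\Phi$, let $D=\frac12(\Phi(H)+\Phi(-H))-\Phi(0)\ge0$. Bounding $\Phi$ by its chords on $[-H,0]$ and $[0,H]$, and using symmetry, we get
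$$\mathbb E\Phi(\kappa a(\gamma))\le\Phi(0)+\frac{\kappa\,\mathbb E|a(\gamma)|}{H}D\le\Phi(0)+pD\le\mathbb E\Phi(b(\gamma)).$$
The last step is Jensen's inequality, conditionally on the sign of $b(\gamma)$.

Let $g$ be a standard Gaussian vector. Applying this inequality to one coordinate at a time gives $\kappa\,\mathbb E|w^\top a(g)|\le\mathbb E|w^\top b(g)|$. Jensen's inequality given the signs of $g$, followed by Khintchine's inequality, gives $\mathbb E|w^\top b(g)|\ge m/\sqrt3$. Hence
$$\mathbb E|w^\top b(g)|-\mathbb E|w^\top a(g)|\ge(1-1/\kappa)\,m/\sqrt3=:2c_0.\tag{6}$$

*Weakly dependent entries.* Write $v=\sqrt{1-\delta}\,g+z$, where $z$ is independent of $g$ and is centered Gaussian with covariance $\Sigma-(1-\delta)I$. This covariance has diagonal $\delta$ and norm at most $2\delta$. For $\phi\in\{a,b\}$, put $h=\phi(v)-\phi(g)$. The number $\mathbb Eh_t^2$ depends only on $\phi$ and $\delta$, and tends to zero with $\delta$ by dominated convergence.

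Given $z$, the entries $h_t$ are independent with means $\bar\phi(z_t)$, where $\bar\phi(u)=\mathbb E\phi(\sqrt{1-\delta}\,\gamma+u)$ is odd. Differentiating the Gaussian density gives $|\bar a'|\le\tau/\sqrt{1-\delta}\le2$, and therefore $|\bar b'|\le3$. Conditioning on $z$ and using the Gaussian Poincaré inequality,
$$\mathbb E(w^\top h)^2\le\mathbb Eh_1^2+\operatorname{Var}\big(w^\top\bar\phi(z)\big)\le\mathbb Eh_1^2+18\delta.$$
For small $\delta$, each expectation in (6) thus changes by at most $c_0/2$ when $g$ is replaced by $v$. ∎

### 4.2 Terms of intermediate width

The next lemma extrapolates from sparse errors, where recovery limits the slope of the cost, to dense errors, where that slope can be computed. Analytic continuation in a retention probability has a similar role in population recovery [14].

**Lemma 10 (Polynomial weight survives random erasure).** *Given $\beta\in(0,1/3)$ and $A>0$, there are $B>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $X$ have unit columns, and let $\mu$ be a probability measure on the unit vectors $w\in\mathbb R^N$ satisfying $\|Xw\|\ge N^{-A}$. If $r\mapsto\int|w^\top r|\,d\mu(w)$ weakly corrects $3\beta N$ errors, then*
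$$R:=\int(1-\beta)^{\|w\|_0}\,d\mu(w)\ge N^{-B}.$$

**Proof.** By averaging over the $n\le N$ rows of $X$, some $v=X^\top e_i$ satisfies $\int(w^\top v)^2d\mu\ge N^{-2A-1}$. Note that $|v_t|\le1$ and $|w^\top v|\le\sqrt N$.

Take mutually independent variables $\alpha_t\sim\mathrm{Bernoulli}(\beta)$, $\xi_t\sim\mathrm{Bernoulli}(z)$ and $\gamma_t\sim\mathcal N(0,1)$. Define
$$f_t=\alpha_t\gamma_t+\xi_tv_t/N,\qquad F(z)=\mathbb E\int\operatorname{sign}(w^\top f)\,w^\top v\,d\mu(w).$$
The function $F$ is a polynomial, so it is defined for complex $z$. Given $w$ and $\alpha$, the variable $\sum_tw_t\alpha_t\gamma_t$ is centered normal with variance $\varsigma^2=\sum_t\alpha_tw_t^2\le1$.

*Part 1: $F$ is small on $[0,\beta]$.* For any $3\beta N$-sparse $f$, the one-sided derivatives of the cost in the directions $\pm v$ are nonnegative. As in condition S2 of [2], this means
$$\Big|\int\operatorname{sign}(w^\top f)\,w^\top v\,d\mu\Big|\le\int_{\{w^\top f=0\}}|w^\top v|\,d\mu.$$
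For $0\le z\le\beta$, Hoeffding's inequality gives $\mathbb P(\|f\|_0>3\beta N)\le e^{-2\beta^2N}$. Also $\mathbb P(w^\top f=0)\le\mathbb P(\varsigma=0)=(1-\beta)^{\|w\|_0}$. Consequently
$$|F(z)|\le K_1:=\sqrt N\big(R+e^{-2\beta^2N}\big),\qquad0\le z\le\beta.\tag{7}$$

*Part 2: $F(1)$ is not small.* For $z=1$ and given $\alpha$, the variable $w^\top f$ has the law of $\varsigma\gamma+u$, where $u=w^\top v/N\in[-1,1]$. For $u\neq0$,
$$\operatorname{sign}(u)\,\mathbb E\operatorname{sign}(\varsigma\gamma+u)=\mathbb P(|\varsigma\gamma|<|u|)\ge|u|/2.$$
Therefore
$$F(1)\ge\frac1{2N}\int(w^\top v)^2d\mu\ge\tfrac12N^{-2A-2}.\tag{8}$$

*Part 3: $F$ is bounded on an ellipse.* Let $\Omega=\{z\in\mathbb C:|z|+|1-z|\le1+\beta/2\}$, so that $|z|\le2$ on $\Omega$. Fix $w$ and order its support by decreasing $|w_t|$. Given $\alpha$, let $\mathcal H$ consist of the indices that precede the first one with $\alpha_t=1$, or of the whole support if there is none. Let $\mathcal L$ be the rest of the support. Then $\mathbb P(|\mathcal H|=j)\le(1-\beta)^j$, and $|w_t|\le\varsigma$ for $t\in\mathcal L$.

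Suppose that $\mathcal L\ne\emptyset$, and fix $\xi_{\mathcal H}$. Put $\Theta(u)=\mathbb E\operatorname{sign}(u+\gamma)$ and $u_t=w_tv_t/(N\varsigma)$, so that $\sum_{t\in\mathcal L}|u_t|\le1$. Let $\Delta_t$ be the difference operator $\Delta_t\Theta(u)=\Theta(u+u_t)-\Theta(u)$. Averaging $\operatorname{sign}(w^\top f)$ over the Gaussian variables and over $\xi_{\mathcal L}$ gives the polynomial
$$\sum_{T\subset\mathcal L}z^{|T|}\Big(\prod_{t\in T}\Delta_t\Big)\Theta\Big(\sum_{t\in\mathcal H}\xi_tu_t\Big).\tag{9}$$
With $\mathrm{He}_k$ the $k$-th Hermite polynomial, $\Theta^{(k)}(u)=\mathbb E[\operatorname{sign}(u+\gamma)\mathrm{He}_k(\gamma)]$. Thus $|\Theta^{(k)}|\le\sqrt{k!}$, and the iterated difference for a set $T$ of size $k$ is at most $\sqrt{k!}\prod_{t\in T}|u_t|$ in modulus. Since $\sum_{|T|=k}\prod_{t\in T}|u_t|\le1/k!$, the modulus of (9) on $\Omega$ is at most
$$C_0:=\sum_{k\ge0}2^k/\sqrt{k!}<\infty.$$
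If $\mathcal L=\emptyset$, the corresponding quantity is a sign and is also bounded by $C_0$.

Averaging over $\xi_{\mathcal H}$ with the complex weights $z$ and $1-z$ multiplies this bound by at most $(1+\beta/2)^{|\mathcal H|}$. Averaging finally over $\alpha$ and $w$,
$$|F(z)|\le C_0\sqrt N\sum_{j\ge0}(1-\beta)^j(1+\beta/2)^j\le K_2:=\frac{2C_0\sqrt N}\beta,\qquad z\in\Omega.\tag{10}$$

*Part 4: conclusion.* Let $\omega\in(0,1)$ be the harmonic measure of $[0,\beta]$ at the point $1$ in the domain $\operatorname{int}\Omega\setminus[0,\beta]$. It depends only on $\beta$. By the two-constants theorem [15, Section 4.3], the bounds (7) and (10) on the two boundary components imply $|F(1)|\le K_1^\omega K_2^{1-\omega}$. Together with (8), this gives
$$R+e^{-2\beta^2N}\ge\Big(\frac{\beta}{4C_0}N^{-2A-5/2}\Big)^{1/\omega}.$$
The lemma follows with $B=(2A+3)/\omega$. ∎

### 4.3 Necessary size above the $\ell_1$ threshold

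**Theorem 11 (Lower bound for incoherent regressors).** *Let $\rho^\star<\rho<1/2$, $0<\rho_0<(\rho-\rho^\star)/(1-\rho^\star)$ and $A>0$. There are $c>0$ and $N_1$, depending only on these numbers, with the following property. Suppose that $N\ge N_1$, that $X$ has unit columns, and that for some $q$:*

- *(H1) $|x_t^\top x_{t'}|\le c/\ln N$ for all $t\ne t'$;*
- *(H2) $\|Xw\|\ge N^{-A}\|w\|$ for all $q$-sparse $w$.*

*Then $M(X,\rho N)\ge(1-\rho_0)^{-q}$.*

**Proof.** Choose $\tau<\sqrt{2\ln2}$ and $\beta>0$ so that $p=\mathbb P(|\gamma|>\tau)$ satisfies
$$\rho_0+(1-\rho_0)p+4\beta\le\rho.\tag{11}$$
Take $c_0,\delta$ from Lemma 9 and $B$ from Lemma 10, and put $c=\delta\beta/(B+3)$. Throughout, $N$ is large in terms of these constants. Suppose that a cost $\psi$ with $M<(1-\rho_0)^{-q}$ terms corrects $\rho N$ errors.

*Part 1: removing the wide terms.* Lemma 4 gives a set $E$ with $|E|=\lceil\rho_0N\rceil$ such that the terms of $\psi_E$ have width at most $q$. By Lemma 3 and (11), $\psi_E$ is nonzero and weakly corrects $3\beta N$ errors.

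For a standard Gaussian vector $g$, we have $\|W_jr\|=\sqrt{\pi/2}\,\mathbb E|g^\top W_jr|$. Almost surely, $W_j^\top g$ has exactly the support of the $j$-th term. After normalizing these vectors and rescaling $\psi$, we can therefore write
$$\psi_E(r)=\int|w^\top r|\,d\mu(w),$$
where $\mu$ is a probability measure on $q$-sparse unit vectors that vanish on $E$. For any $E'$, the cost $\psi_{E\cup E'}$ is obtained by restricting $\mu$ to the vectors that vanish on $E'$. Denote this restriction by $\mu'$. By (H2), Lemma 10 applies to $\mu$.

*Part 2: reducing the intermediate terms.* Put $k=\lceil(B+2)\beta^{-1}\ln N\rceil$, and call $w$ *narrow* if $\|w\|_0\le k$. Let $m_1$ be the $\mu'$-measure of the narrow vectors and $m_2$ that of the others. Include each index in $E'$ independently with probability $\beta$. Then
$$\mathbb E(m_1+m_2)=R\ge N^{-B},\qquad\mathbb Em_2\le(1-\beta)^k\le N^{-B-2}.$$
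It follows that
$$\mathbb E(m_1-Nm_2)\ge\tfrac12N^{-B}>e^{-2\beta^2N}\ge\mathbb P(|E'|>2\beta N).$$
Since $m_1-Nm_2\le1$, we can fix $E'$ with $|E'|\le2\beta N$ and $m_1>Nm_2$. By Lemma 3 and (11), $\psi_{E\cup E'}$ weakly corrects $s'=(1-\rho_0)pN+\beta N$ errors.

*Part 3: defeating the narrow terms.* Let $v=X^\top\eta$ with $\eta\sim\mathcal N(0,I_n)$, so that $v$ has covariance $X^\top X$. Let $f$ equal $b(v)$ outside $E$ and zero on $E$, and let $\mathcal B$ be the event $\|f\|_0>s'$.

The mean of $\|f\|_0$ is at most $(1-\rho_0)pN$. Gebelein's inequality states that functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. With (H1) and Chebyshev's inequality, it gives
$$\mathbb P(\mathcal B)\le\beta^{-2}\big(1/N+c/\ln N\big).\tag{12}$$

Put $D_w=|w^\top b(v)|-|w^\top a(v)|$, so that $|D_w|\le|w^\top v|$. Outside $\mathcal B$, weak correction gives $\psi_{E\cup E'}(f)\le\psi_{E\cup E'}(f-v)$. Because all the vectors $w$ vanish on $E$, this reads $\int D_w\,d\mu'\le0$. Hence
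$$\int\mathbb E\big[D_w\mathbf 1_{\mathcal B^c}\big]\,d\mu'(w)\le0.\tag{13}$$

If $w$ is narrow with support $J$, then (H1) and Gershgorin's theorem give $\|X_J^\top X_J-I\|\le kc/\ln N\le\delta$. By Lemma 9 and the Cauchy–Schwarz inequality, the integrand in (13) is at least $c_0-\sqrt{2\,\mathbb P(\mathcal B)}$. For any other $w$, it is at least $-\|Xw\|\ge-\sqrt N$. Thus
$$\big(c_0-\sqrt{2\,\mathbb P(\mathcal B)}\big)m_1\le\sqrt N\,m_2<m_1/\sqrt N.$$
Since $m_1>0$, this contradicts (12) for large $N$. ∎

### 4.4 Static and dynamic models

**Corollary 12 (Gaussian regressors).** *Let the $x_t$ be independent centered Gaussian vectors with a common nonsingular covariance. Let $n\to\infty$, $N/n\to\infty$ and $\ln N=o(n^{1/3})$. For fixed $\rho\in(\rho^\star,1/2)$ and $\epsilon>0$, with probability tending to one,*
$$\ln\frac{1-\rho^\star}{1-\rho}-\epsilon\le\frac1n\ln M(X,\rho N)\le\frac1n\ln M_1(X,\rho N)\le\ln\frac1{1-\rho}+\epsilon.$$

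**Proof.** The regressors are almost surely in general position, so Theorem 6 gives the upper bound. For the lower bound, invariance lets us take the covariance to be $I_n$ and apply Theorem 11 to the matrix $\tilde X$ with columns $\tilde x_t=x_t/\|x_t\|$. Fix $\zeta\in(0,1)$, and put $q=\lfloor(1-\zeta)n\rfloor$ and $A=2+2/\zeta$.

*(H2).* The distance from a column of $X$ to the span of $q-1$ others is the norm of a standard Gaussian vector of dimension at least $\zeta n$. It is below $u\le1$ with probability at most $u^{\zeta n}$. Take $u=N^{-2/\zeta}$ and a union bound over at most $N^n$ choices. All these distances then exceed $u$, except with probability $N^{-n}$. By Markov's inequality, all columns have norm at most $N$, except with probability $n/N$. On these events, every $q$-sparse $w$ satisfies
$$\|\tilde Xw\|\ge\|w\|_\infty\,u/N\ge N^{-A}\|w\|.$$

*(H1).* The $\tilde x_t$ are independent and uniform on the sphere, so $\mathbb P(|\tilde x_t^\top\tilde x_{t'}|>h)\le2e^{-nh^2/2}$. Thus (H1) fails with probability at most $N^2\exp(-c^2n/(2\ln^2N))$, which tends to zero.

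It remains to take $\zeta$ small and $1-\rho_0$ close to $(1-\rho)/(1-\rho^\star)$. ∎

Two comments put this result in context.

- For $\rho<\rho^\star$, the plain $\ell_1$ cost succeeds with high probability using $N$ terms [4, 9]. So $\rho^\star$ is the exact threshold for costs (2) with $N\le M\le e^{o(n)}$ terms allowed.
- At $\rho=0.4$, for example, the least size lies between $e^{0.23n}$ and $e^{0.52n}$ with high probability.

Theorem 11 does not require independent regressors, and it also applies to system identification.

**Corollary 13 (Finite impulse response models).** *Let $x_t=[u_t\ \cdots\ u_{t-n+1}]^\top$, where the inputs $u_t$ are independent uniform signs. Fix $\rho\in(\rho^\star,1/2)$ and $K\ge1$, and let $n\to\infty$ with $n\le N\le n^K$. There is $c'>0$, depending only on $\rho$ and $K$, such that $M(X,\rho N)\ge\exp(c'n/\ln^4n)$ with probability tending to one.*

**Proof.** The matrix $X/\sqrt n$ has unit columns. For $t\ne t'$, the products $u_{t-i}u_{t'-i}$ are independent uniform signs, since their index pairs are the edges of a forest. Hoeffding's inequality and a union bound give (H1).

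The matrix $X$ is a submatrix of a random sign circulant of order $N'=N+n-1$. By [12, Theorem 1.1], any fixed $n$ rows of this circulant, divided by $\sqrt n$, preserve the squared norms of all $q$-sparse vectors within a factor $1\pm\frac12$, provided $n\ge Cq\ln^2q\,\ln^2N'$. The failure probability is at most $(N')^{-\ln N'\ln^2q}$. This gives (H2) with $A=1$ and $q$ of order $n/\ln^4n$. Apply Theorem 11. ∎

## 5 Conclusion

Linear processing can close the whole gap between the $\ell_1$ estimator analyzed in [2] and $\ell_0$ minimization, but in general only at exponential cost. For the least favorable regressors in general position, the exponent is that of RANSAC (Corollary 8). For Gaussian regressors in the regime of Corollary 12, every fixed improvement on the fraction $\rho^\star$ already requires exponentially many terms.

We have not determined the exact Gaussian exponent: the two bounds differ by $\ln\frac1{1-\rho^\star}\approx0.273$. It also remains open whether the factor $\ln^4n$ in Corollary 13 can be removed.
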